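\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Remainder in the Switching Count of Typical Time-Optimal Controls of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Along a typical time-optimal extremal of a controllable single-input linear system, the number of switchings on $[0,T]$ is $\rho T+o(T)$. We determine the size of the remainder, allowing real and complex eigenvalues, Jordan blocks, and resonances. Let $r$ be the rational rank of the dominant frequencies and $\tau$ their Diophantine exponent. If $r\ge2$ and $\tau<\infty$, then for almost every adjoint vector the growth exponent of the remainder is at most $1-r/(2\tau)$, with equality on a set of positive measure. If $r\ge2$ and the system matrix has algebraic entries, then almost every extremal obeys an alternative: either its dominant part is uniformly transversal and the remainder is bounded, or the exponent is exactly $(r-2)/(2r-2)$. We also show that the mean motion lower bound on $\rho$ is strict for almost every extremal that is not uniformly transversal. For rationally independent frequencies, this gives an explicit criterion, valid almost everywhere, for that bound to be tight.
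\end{abstract}

\section{Introduction}
The number of switchings of a bang-bang control is the number of unknowns in a switching-time parametrization, and the number of reversals demanded of the actuator. For an oscillatory system it is natural to predict this number by multiplying the horizon by a switching density. This paper determines how accurate the prediction is.

Let
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad |u|\le1,
\end{equation}
where $A\in\R^{n\times n}$, $b\in\R^n$, and $(A,b)$ is controllable. By the maximum principle, every time-optimal control is the sign of a switching function
\[
m(t)=p^\top e^{-At}b,\qquad p\in\R^n\setminus\{0\}.
\]
Conversely, for each $p$ and $T$ this control steers the origin to a boundary point of the reachable set at time $T$. It does so in minimal time, because the earlier reachable sets lie in the interior of that set. Let $N(T)$ be the number of zeros of $m$ in $[0,T]$. For almost every (a.e.) $p$ all zeros are simple, so $N(T)$ counts switchings.

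For a real spectrum, $N(T)\le n-1$ \cite{AF}. Dalin, Ovseevich, and Margaliot connected the oscillatory case with the mean motion problem \cite{Weyl}, first for imaginary spectra \cite{DOM1} and then for general spectra \cite{DOM2}. They write the dominant part of $m$ as $Q=\real z$, with $z$ a sum of rotating vectors. Assuming that $z$ does not vanish and has mean motion $\Omega$, and that $Q$ is \emph{uniformly transversal},
\begin{equation}\label{eq:UT}
\inf_{t\ge0}\big(|Q(t)|+|\dot Q(t)|\big)>0,
\end{equation}
they prove that $N(T)\ge|\Omega|T/\pi+o(T)$. The preprint version of \cite{DOM1} suggests that $|\Omega|/\pi$ is the true density, and \cite{DOM2} asks when it is.

That a density $\rho=\lim N(T)/T$ exists for a.e.\ $p$ follows from classical arguments (see \cite{JT} and Lemma~\ref{lem:red} below). For sums of cosines with independent frequencies it was computed by Kac \cite{Kac}. Our subject is the next term, measured by the \emph{remainder exponent}
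\[
e(p):=\limsup_{T\to\infty}\frac{\log\big(1+|N(T)-\rho T|\big)}{\log T}.
\]
Let $r$ be the dimension over $\mathbb Q$ of the span of the dominant frequencies, and let $\tau\ge r-1$ be their Diophantine exponent. The contributions are as follows.

First, if $r\ge2$ and $\tau<\infty$, then the essential supremum of $e(p)$ equals $1-r/(2\tau)$. If $r\ge2$ and $A$ has algebraic (for example, rational) entries, we find $e(p)$ for a.e.\ $p$: the remainder is bounded when \eqref{eq:UT} holds, and
\[
e(p)=\frac{r-2}{2r-2}
\]
when it fails (Theorem~\ref{thm:main}). Both cases have positive measure. Thus three undamped oscillators with independent algebraic frequencies already produce deviations with exponent $1/4$.

Second, for a simple imaginary spectrum with $r\ge3$, no choice of frequencies avoids these deviations. At every large horizon, the root mean square of the remainder over $p$ is at least a constant times $T^{(r-2)/(2r-2)}$. This is its exact order for badly approximable frequencies (Theorem~\ref{thm:ms}).

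Third, the mean motion bound is strict for a.e.\ $p$ that violates \eqref{eq:UT}. For rationally independent frequencies and a.e.\ $p$, it is tight exactly when one mode dominates the others in an explicit sense (Theorem~\ref{thm:tight}).

The closest results that we know concern other observables. Dolgopyat and Fayad \cite{DF} proved a limit law, with normalization $T^{(d-1)/(2d)}$, for the visits of a random translation of the $d$-torus to a randomly dilated strictly convex body. For $d=r-1$ this is our exponent, and like them we isolate the Fourier modes with small divisors. Here, however, the frequencies are fixed by the system and may be resonant, and the relevant hypersurface need be neither convex nor smooth. Moreover, $e(p)$ concerns all horizons along one extremal. Lachi\`eze-Rey \cite{LR} related Diophantine properties to the variance of the excursion volume of Gaussian fields with atomic spectrum. For the zeros of such processes with several frequencies the variance is quadratic in $T$ (see \cite{ABF,LR}). This reflects the dependence of $\rho$ on the random amplitudes, and it hides the remainder studied here. Our main tool is a sharp estimate for the Fourier coefficients of the switching count. It comes from higher-order analogues of the Bessel integrals in the Bohl--Weyl--Wintner (BWW) formula.

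Section~\ref{sec:pre} turns the switching count into an ergodic integral. Section~\ref{sec:main} contains the main results, Section~\ref{sec:app} applies them to a chain of masses, and Section~\ref{sec:disc} concludes. The Bessel function estimates are proved in the Appendix.

We write $v\cdot w$ for the scalar product, $\delta$ for the Dirac distribution, and $\hat f(s)=\int f(t)e^{\ii st}dt$. Haar measures on tori have total mass one. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\section{Preliminaries}\label{sec:pre}

\subsection{The dominant part and its frequencies}
Let $\sigma$ be the largest real part of an eigenvalue of $-A$, and let $d+1$ be the largest multiplicity among the eigenvalues with real part $\sigma$. The eigenvalues with this real part and this multiplicity are called \emph{dominant}. Their positive imaginary parts are denoted by $\omega_1<\dots<\omega_k$, where $k\ge0$. Then
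\[
m(t)=e^{\sigma t}t^d\big(Q(t)+P(t)\big),\qquad |P(t)|+|\dot P(t)|=O(1/t),
\]
where
\[
Q=\real z,\qquad z(t)=c_0+\sum_{j=1}^kc_je^{\ii\omega_jt}.
\]
The vector $c=(c_0,\dots,c_k)$ lies in $V:=\R\times\C^k$ if $\sigma$ is itself a dominant eigenvalue, and in $V:=\{0\}\times\C^k$ otherwise. By controllability, $p\mapsto m$ is a bijection onto the real solutions of the scalar differential equation with characteristic polynomial $\det(sI+A)$. Hence the linear map $p\mapsto c$ is onto $V$, and statements about a.e.\ $c$ are statements about a.e.\ $p$.

Let $\alpha=(\alpha_1,\dots,\alpha_r)$ be a basis of the additive group generated by the $\omega_j$. Thus $\omega_j=h_j\cdot\alpha$, where the vectors $h_j$ generate $\Z^r$. For $r\ge2$, define
\[
\tau:=\sup\{s:\ |\mu\cdot\alpha|\le|\mu|^{-s}\text{ for infinitely many }\mu\in\Z^r\}.
\]
This does not depend on the basis, and $\tau\ge r-1$ by Dirichlet's theorem. Schmidt's theorem \cite{Schmidt} states that $\tau=r-1$ if the $\alpha_i$ are algebraic. In particular, $\tau=r-1$ whenever $A$ has algebraic entries.

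The torus $G=(\R/2\pi\Z)^r$ acts isometrically on $V$ by
\[
y\circ c:=(c_0,e^{\ii h_1\cdot y}c_1,\dots,e^{\ii h_k\cdot y}c_k).
\]
Put $c(t):=(t\alpha)\circ c$. The flow $y\mapsto y+t\alpha$ on $G$ is ergodic, and each of its orbits visits each nonempty open set with bounded gaps. The linear forms
\[
F(c):=c_0+\sum_{j=1}^k\real c_j,\qquad
F_1(c):=-\sum_{j=1}^k\omega_j\imag c_j,\qquad
F_2(c):=-\sum_{j=1}^k\omega_j^2\real c_j
\]
take the values $Q(t),\dot Q(t),\ddot Q(t)$ at $c(t)$. Let $Z:=F-\ii F_1$ and $L:=\ker Z$. Condition \eqref{eq:UT} says that $c\notin G\circ L$. For $k\ge1$ the subspace $L$ has codimension two, so $Q$ has only simple zeros for a.e.\ $c$. For the same reason, \eqref{eq:UT} holds for a.e.\ $c$ when $r=1$. When $r=0$ it just says that $c_0\neq0$.

\subsection{The switching count as an ergodic integral}
We use two elementary facts.
\begin{enumerate}[(F1)]
\item The number of zeros of $m$, or of $Q\not\equiv0$, in an interval of length one is bounded by a constant depending only on $A$. Indeed, these functions range over finite-dimensional translation-invariant spaces of entire functions, so compactness and Hurwitz's theorem apply.
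\item If a real $C^2$ function $f$ has no multiple zero on an interval, then $\pi$ times its number of zeros differs from the increment of $\arg(f-\ii\dot f)$ by at most $\pi$. Indeed, this argument lies in $\pi/2+\pi\Z$ exactly at the zeros, and there its derivative equals one.
\end{enumerate}

Fix a real Schwartz function $\chi$ with $\int\chi=1$ and $\hat\chi$ supported in $[-1,1]$. For $c\ne0$ and $\mu\in\Z^r$, define
\[
g(c):=\sum_{t\in\R:\,Q(t)=0}\chi(t),\qquad
g_\mu(c):=\int_Gg(y\circ c)e^{-\ii\mu\cdot y}dy .
\]
By (F1), $g$ is bounded. It is invariant under scaling of $c$, so we may work in the unit ball of $V$. We write $\|\cdot\|$ for the $L^2$ norm on this ball. Since $g_\mu(y\circ c)=e^{\ii\mu\cdot y}g_\mu(c)$, the expansion $g=\sum_\mu g_\mu$ is orthogonal. Put
\[
\rho:=g_0(c),\qquad D(T):=\int_0^T\big(g(c(t))-\rho\big)dt .
\]
The difference between $\int_0^T\chi(s-t)dt$ and $1_{[0,T]}(s)$ decays rapidly with the distance from $s$ to $\{0,T\}$. Hence, by (F1), the number $N_Q(T)$ of zeros of $Q$ in $[0,T]$ satisfies
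\begin{equation}\label{eq:NQ}
N_Q(T)=\rho T+D(T)+O(1),
\end{equation}
uniformly in $c$ and $T$. By the ergodic theorem, $D(T)=o(T)$ for a.e.\ $c$.

\begin{lemma}\label{lem:red}
For a.e.\ $p$, we have $N(T)=N_Q(T)+O(\log^3T)$, and so $N(T)/T\to\rho$. If \eqref{eq:UT} holds, then $N(T)=(\mu\cdot\alpha)T/\pi+O(1)$ for some $\mu\in\Z^r$.
\end{lemma}

\begin{IEEEproof}
The case $k=0$ is immediate, so let $k\ge1$. For an integer $l\ge2$, put $\eps_l=(\log l)/l$. Call $[l,l+1]$ \emph{bad} if $|Z(c(t))|\le\eps_l$ somewhere on it. In that case $|Z(c(t))|\le C\eps_l$ at one of $O(1/\eps_l)$ equally spaced times, and each of these events has measure $O(\eps_l^2)$ in the unit ball. So the interval is bad on a set of measure $O(\eps_l)$. Since $\sum\eps_l/\log^3l<\infty$, for a.e.\ $c$ the sum of $1/\log^3l$ over the bad intervals converges. Thus there are $O(\log^3T)$ bad intervals up to time $T$.

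By (F1), each bad interval contributes $O(1)$ to $N-N_Q$. On the other intervals $|P-\ii\dot P|<|Q-\ii\dot Q|$ once $l$ is large. Applying (F2) to $Q$ and $Q+P$ shows that each maximal run of such intervals also contributes $O(1)$. This proves the first claim.

Under \eqref{eq:UT} there are finitely many bad intervals, so $N-N_Q$ is bounded. The function $y\mapsto Z(y\circ c)$ has no zeros, so its argument is $\mu\cdot y$ plus a continuous function on $G$, where $\mu$ is its vector of winding numbers. The second claim now follows from (F2).
\end{IEEEproof}

\subsection{Small divisors}
Let $r\ge2$ and $\tau<\infty$. For each $\tau'>\tau$,
\begin{equation}\label{eq:dio}
|\mu\cdot\alpha|\ge\kappa|\mu|^{-\tau'}\qquad(\mu\in\Z^r\setminus\{0\}).
\end{equation}
Call a unit vector $\nu\perp\alpha$ \emph{extreme} if $\mu/|\mu|\to\nu$ along some sequence of vectors $\mu\in2\Z^r$ with $|\mu|\to\infty$ and $|\mu\cdot\alpha|\le|\mu|^{-\tau+o(1)}$.

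\begin{lemma}\label{lem:dio}
(a) Assume \eqref{eq:dio} and fix $\kappa'>0$. If $I\subseteq[-1,1]$ is an interval of length $\eta$ and $R\ge\kappa'\eta^{-1/\tau'}$, then
\begin{equation}\label{eq:count}
\sum_{|\mu|\ge R,\ \mu\cdot\alpha\in I}|\mu|^{-r}\le CR^{-r}\big(R\eta^{1/\tau'}\big)^{r-1}.
\end{equation}
(b) An extreme vector exists. If $\tau=r-1$, then every unit vector $\nu\perp\alpha$ is extreme.
\end{lemma}

\begin{IEEEproof}
(a) The points $\mu$ with $\mu\cdot\alpha\in I$ are $\kappa\eta^{-1/\tau'}$-separated, and they lie in a fixed slab around $\alpha^\perp$. For $R'\ge R$, at most $C(R'\eta^{1/\tau'})^{r-1}$ of them have norm below $2R'$. Summing over $R'=R,2R,4R,\dots$ gives \eqref{eq:count}.

(b) For existence, take a sequence realizing $\tau$, double it, and pass to a subsequence along which the directions converge. Now let $\tau=r-1$. For large $M$, consider the norm
\[
|v|_M:=\max\big(|v|/M,\ M^{r-1}|v\cdot\alpha|\big).
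\]
The volume of its unit ball is bounded above and below. By \eqref{eq:dio}, the first minimum of $\Z^r$ in this norm is at least $M^{-o(1)}$. By Minkowski's second theorem \cite[Ch.~VIII]{Cassels}, the product of the successive minima is bounded, so the last one is at most $M^{o(1)}$. Hence every point of $\R^r$ is within $|\cdot|_M$-distance $\Delta$ of $2\Z^r$, where $1\le\Delta\le M^{o(1)}$. Approximating the point $(M\Delta\log M)\nu$ gives $\mu\in2\Z^r$ with $|\mu|=M^{1+o(1)}$, $\mu/|\mu|\to\nu$, and $|\mu\cdot\alpha|\le\Delta M^{1-r}$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
We first find the size of $g_\mu$, and then deduce the size of the remainder.

\subsection{Fourier coefficients of the switching count}
In this subsection $r\ge2$, and hence $k\ge2$. No assumption is made on $\tau$.

\begin{proposition}\label{prop:up}
We have $\|g_\mu\|\le C|\mu|^{-r/2}$ for all $\mu\ne0$, and $g_\mu=0$ a.e.\ if $|\mu\cdot\alpha|>1$.
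\end{proposition}

The proof is in the Appendix. The matching lower bound comes from the double zeros of $Q$, where pairs of switchings are created. The gradient and Hessian of $y\mapsto F(y\circ c)$ at $y=0$ are $v_c$ and $-B_c$, where
\[
v_c:=-\sum_{j=1}^k(\imag c_j)h_j,\qquad B_c:=\sum_{j=1}^k(\real c_j)h_jh_j^\top .
\]
Note that $v_c\cdot\alpha=F_1(c)$ and $\alpha^\top B_c\alpha=-F_2(c)$, and that the gradient of $y\mapsto F_1(y\circ c)$ at $0$ is $-B_c\alpha$.

Call $c\in L$ \emph{nondegenerate} if $v_c\ne0$, $F_2(c)\ne0$, and the quadratic form $B_c$ is nondegenerate on $v_c^\perp$. At such a point $\alpha$ is orthogonal to $v_c$ but not to $B_c\alpha$. Hence $y\mapsto Z(y\circ c)$ is a submersion at $0$, and $c$ is an interior point of $G\circ L$.

\begin{lemma}\label{lem:nd}
(a) Every nonzero $\nu\perp\alpha$ equals $v_c$ for some nondegenerate $c$. Almost every point of $L$ is nondegenerate.

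(b) If $L'$ has full measure in $L$, then $(G\circ L)\setminus(G\circ L')$ is a null set in $V$.
\end{lemma}

\begin{IEEEproof}
(a) The $h_j$ span $\R^r$, so we can choose the imaginary parts of $c$ to give $v_c=\nu$. Then $F_1(c)=0$. Take $c_0=0$, and take $\zeta_j=\real c_j$ in the hyperplane $\sum\zeta_j=0$, so that $c\in L$. The form $F_2=-\sum\omega_j^2\zeta_j$ does not vanish identically on this hyperplane, since the $\omega_j^2$ are distinct. For $r=2$ this suffices, as $\nu^\perp=\R\alpha$.

For $r\ge3$, the Cauchy--Binet formula shows that the determinant of $B_c$ on $\nu^\perp$ is a homogeneous polynomial in $\zeta$ of degree $r-1\ge2$, and of degree at most one in each variable. It is nonzero, being positive at $\zeta=(1,\dots,1)$. If it vanished on the hyperplane, it would be $\sum\zeta_j$ times a nonconstant polynomial. It would then have degree at least two in some variable, a contradiction. So a generic $\zeta$ in the hyperplane gives a nondegenerate point.

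Finally, nondegeneracy means that the polynomial $F_2(c)\det\left[\begin{smallmatrix}B_c&v_c\\v_c^\top&0\end{smallmatrix}\right]$ is nonzero at $c$. It therefore holds a.e.\ on $L$.

(b) By Sard's theorem, the critical values of the map $G\times L\to V$, $(y,c)\mapsto y\circ c$, form a null set. Near a regular point the map is a projection in suitable coordinates. By Fubini's theorem, a.e.\ point of the local image has a preimage in $G\times L'$. Countably many such charts cover the regular points.
\end{IEEEproof}

\begin{proposition}\label{prop:low}
Let $c^*$ be nondegenerate with $|c^*|<1$, and put $\nu^*=v_{c^*}/|v_{c^*}|$. There is a neighborhood $W$ of $c^*$ with the following property. Along any sequence of vectors $\mu\in2\Z^r$ with
\[
|\mu|\to\infty,\qquad\mu/|\mu|\to\nu^*,\qquad\mu\cdot\alpha=o(|\mu|^{-r/2}),
\]
and for any set $U\subseteq G\circ W$ of positive measure,
\[
\liminf\ |\mu|^{r/2}\int_U|g_\mu|\,dc>0 .
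\]
\end{proposition}

The proof expresses $g_\mu(c)$ as an oscillatory integral over $\Sigma_c:=\{y\in G:y\circ c\in L\}$. This integral may have many stationary points, whose contributions could cancel. Integrating in $c$ against a suitable phase selects one of them.

\begin{IEEEproof}
Write $M=|\mu|$, $\nu=\mu/M$, and $\lambda=\mu\cdot\alpha$. Throughout the proof, $F,F_1,F_2,Z$ are evaluated at $y\circ c$, and $\partial_v$ is the derivative in $y$ along $v$.

\emph{Step 1: localization on the double zeros.} The function $Z$ is a submersion on $V\times G$. Hence the derivatives $\Phi_v:=\imag(\partial_vZ/Z)$ of $\arg Z$ are locally integrable there. Denote their $\mu$th Fourier coefficients in $y$ by $\Phi_{v,\mu}(c)$. By (F2) and \eqref{eq:NQ}, the integral of $\pi g-\Phi_\alpha$ along a.e.\ orbit segment is bounded by a fixed constant. Taking the $\mu$th Fourier coefficient of this integral, for segments of duration $\pi/|\lambda|$, gives
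\begin{equation}\label{eq:cob}
|\pi g_\mu-\Phi_{\alpha,\mu}|\le C|\lambda|\qquad\text{for a.e.\ }c .
\end{equation}
In the plane, the exterior derivative of the angle form $d\arg(X+\ii Y)$ is $2\pi\delta(X)\delta(Y)\,dX\wedge dY$. Pull this identity back by $Z$. Since $\partial_\alpha F=F_1$ and $\partial_\alpha F_1=F_2$, we get
\[
\partial_\nu\Phi_\alpha-\partial_\alpha\Phi_\nu=-2\pi\,\delta(F)\delta(F_1)\,F_2\,\partial_\nu F
\]
as distributions on $V\times G$. The $\mu$th Fourier coefficient of the left side is $\ii M\Phi_{\alpha,\mu}-\ii\lambda\Phi_{\nu,\mu}$. Together with \eqref{eq:cob}, this shows that for any test function $\varphi(c)$ and any smooth real function $\psi(c)$,
\begin{equation}\label{eq:stokes}
\int\varphi e^{\ii M\psi}g_\mu\,dc=\frac{2\ii}{M}\iint\delta(F)\delta(F_1)\,F_2\,\partial_\nu F\;\varphi\,e^{\ii M(\psi-\nu\cdot y)}\,dy\,dc+O(|\lambda|).
\end{equation}
The constant in the error does not depend on $\psi$. The double integral is taken over the manifold $\mathcal M:=\{(c,y):Z=0\}$, with a smooth density.

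\emph{Step 2: choice of $\psi$.} Near $y=0$, the set $\Sigma_{c^*}$ is a manifold of dimension $r-2$. Its tangent space is the $B_{c^*}$-orthogonal complement of $\alpha$ in $v_{c^*}^\perp$. Since $\alpha^\top B_{c^*}\alpha\ne0$, the form $B_{c^*}$ is nondegenerate on this space.

The function $\nu^*\cdot y$ on $\Sigma_{c^*}$ is stationary at $0$. Its Lagrange multipliers for the constraints $F=0$ and $F_1=0$ are $\xi^*:=1/|v_{c^*}|$ and $0$, and its Hessian is the restriction of $\xi^*B_{c^*}$. So for $(c,\nu)$ near $(c^*,\nu^*)$, the function $\nu\cdot y$ on $\Sigma_c$ has a unique stationary point near $0$. This point is nondegenerate and depends smoothly on $(c,\nu)$. (If $r=2$, it is the unique point of $\Sigma_c$ near $0$.) Let $\psi=\psi(c,\nu)$ be the stationary value. Differentiating the Lagrangian shows that the differential of $\psi$ in $c$ at $(c^*,\nu^*)$ is the linear form $c'\mapsto-\xi^*F(c')$.

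\emph{Step 3: exclusion of other stationary points.} Let $\nu=\nu^*$, and suppose that $\psi-\nu\cdot y$ is stationary on $\mathcal M$ at $(c^*,y)$. The multiplier rule in the variable $c$ gives $\xi_0,\xi_1\in\R$ with
\[
\xi_0F(y\circ c')+\xi_1F_1(y\circ c')=\xi^*F(c')\qquad\text{for all }c'\in V .
\]
Hence $(\xi_0+\ii\omega_j\xi_1)e^{\ii h_j\cdot y}=\xi^*$ for all $j$. Comparing absolute values for two different frequencies gives $\xi_1=0$ and $\xi_0=\pm\xi^*$.

With the plus sign, $y=0$. With the minus sign, $V=\{0\}\times\C^k$ and $y$ acts on $V$ as $-I$. There is at most one such element $y_*$, and $2y_*=0$. Since $\mu\in2\Z^r$, translation by $y_*$ preserves the integrand in \eqref{eq:stokes}. So if $y_*$ exists, it only doubles the contribution of $y=0$.

By compactness of $G$, we can choose $W$ so small that, for $c\in W$ and $\nu$ near $\nu^*$, the gradient of the phase on $\mathcal M$ is bounded below outside fixed small neighborhoods of $y=0$ and $y=y_*$. For $\varphi$ supported in $W$, integration by parts shows that this region contributes $O(M^{-J})$ for every $J$.

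\emph{Step 4: conclusion.} Near $y=0$, apply the stationary phase formula with parameters \cite[Sec.~7.7]{Hormander} on $\Sigma_c$, for each fixed $c\in W$. The resulting factor $e^{-\ii M\psi}$ cancels $e^{\ii M\psi}$, and the amplitude $F_2\partial_\nu F$ is nonzero at the stationary point. Since $\lambda=o(M^{-r/2})$, we obtain
\[
M^{r/2}\int\varphi e^{\ii M\psi}g_\mu\,dc\longrightarrow\int\varphi\,\Theta\,dc ,
\]
where $\Theta$ is continuous and has no zeros on $W$. By Proposition~\ref{prop:up}, the functions $M^{r/2}e^{\ii M\psi}g_\mu$ are bounded in $L^2(W)$. They therefore converge weakly to $\Theta$ in $L^2(W)$. For $U\subseteq W$, testing against $1_U\bar\Theta/|\Theta|$ gives
\[
\liminf M^{r/2}\int_U|g_\mu|\,dc\ge\int_U|\Theta|\,dc>0 .
\]
The general case follows because $|g_\mu|$ is $G$-invariant and countably many translates of $W$ cover $G\circ W$.
\end{IEEEproof}

\subsection{The remainder for a general linear system}

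\begin{theorem}\label{thm:main}
Let $(A,b)$ be controllable.
\begin{enumerate}[(a)]
\item If \eqref{eq:UT} holds, then $N(T)$ differs from a linear function of $T$ by a bounded amount. If $r\le1$, this is the case for a.e.\ $p$.
\item Let $r\ge2$ and $\tau<\infty$, and put $\gamma:=1-\dfrac r{2\tau}$. Then $e(p)\le\gamma$ for a.e.\ $p$, and $e(p)=\gamma$ for a.e.\ $p$ in a nonempty open set.
\item Let $r\ge2$ and $\tau=r-1$. (The latter holds if $A$ has algebraic entries.) Then
\[
e(p)=\frac{r-2}{2r-2}
\]
for a.e.\ $p$ for which \eqref{eq:UT} fails.
\end{enumerate}
\end{theorem}

For $r\ge2$, condition \eqref{eq:UT} holds near any $c$ with a single nonzero entry, and it fails near any nondegenerate point. So both cases occur on open sets. For algebraic systems with $r\ge3$, the transversality hypothesis of \cite{DOM2} is thus equivalent, up to a null set, to boundedness of the remainder.

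\begin{IEEEproof}
Part (a) was proved in Section~\ref{sec:pre}. By \eqref{eq:NQ} and Lemma~\ref{lem:red}, in the other parts we may replace $N(T)-\rho T$ by $D(T)$.

\emph{Upper bound.} Fix $\tau'>\tau$. Let $T\ge2$ be a power of two, and put $M=T^{1/\tau'}$. Split $D=D_1+D_2$ according to the modes $0<|\mu|<M$ and $|\mu|\ge M$ of $g$.

In a shell $R\le|\mu|<2R$, the $O(R^r)$ numbers $\mu\cdot\alpha$ are $\kappa R^{-\tau'}$-separated from each other and from zero. So the sum of $1/|\mu\cdot\alpha|$ over the shell is at most $CR^{\tau'}\log(2R)$. Since $\tau'>r/2$, Proposition~\ref{prop:up} gives
\[
\Big\|\sup_t|D_1(t)|\Big\|\le2\sum_{0<|\mu|<M}\frac{\|g_\mu\|}{|\mu\cdot\alpha|}\le CTM^{-r/2}\log T .
\]

For $1/T\le\eta\le1$, the bound \eqref{eq:count} yields
\[
\sum_{|\mu|\ge M,\ |\mu\cdot\alpha|\le\eta}\|g_\mu\|^2\le CM^{-r}(T\eta)^{(r-1)/\tau'}\le CM^{-r}T\eta .
\]
Let $1\le\Lambda\le T$. Orthogonality and summation over dyadic values $\eta\ge1/\Lambda$ give
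\[
\|D_2(t+\Lambda)-D_2(t)\|^2\le\sum_{|\mu|\ge M}\|g_\mu\|^2\min\Big(\Lambda^2,\frac4{|\mu\cdot\alpha|^2}\Big)\le CM^{-r}T\Lambda .
\]
We now use the Rademacher--Menshov argument. For an integer $t\le T$, the interval $[0,t]$ is a union of at most $1+\log_2T$ dyadic intervals. By the Cauchy--Schwarz inequality, $\max_t|D_2(t)|^2$ is at most $1+\log_2T$ times the sum of the squared increments over all dyadic subintervals of $[0,T]$ of length at least one. There are $T/\Lambda$ of length $\Lambda$, so the maximum has norm at most $CTM^{-r/2}\log T$.

Since $D$ is uniformly Lipschitz, the two estimates imply
\[
\Big\|\sup_{0\le t\le T}|D(t)|\Big\|\le CT^{1-r/(2\tau')}\log T .
\]
Apply Chebyshev's inequality and the Borel--Cantelli lemma along the powers of two, and then let $\tau'\downarrow\tau$. This gives $e(p)\le\gamma$ a.e.

\emph{Lower bound.} If $\gamma=0$ there is nothing to prove, so assume that $\tau>r/2$. Let $c^*$ be a nondegenerate point whose direction $\nu^*$ is extreme, and let $W$ be as in Proposition~\ref{prop:low}. We claim that the exponent is at least $\gamma$ a.e.\ on $G\circ W$. Otherwise there are $\beta\in(0,\gamma)$ and a set $U\subseteq G\circ W$ of positive measure such that
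\begin{equation}\label{eq:contra}
|D(t)|\le C(1+t)^\beta\qquad(t\ge0,\ c\in U).
\end{equation}
Let $\mu$ run through a sequence showing that $\nu^*$ is extreme. It satisfies the hypotheses of Proposition~\ref{prop:low}. Fix $\eps>0$ and $w\in C_c^\infty(0,1)$ with $\int w=1$, and put
\[
M=|\mu|,\quad\lambda=\mu\cdot\alpha,\quad\tau'=\tau+\eps,\quad\eta=M^{-\tau-2\eps},\quad S=M^{\tau+3\eps}.
\]
Consider the time average
\[
Y(c):=\frac1S\int w(t/S)e^{-\ii\lambda t}\big(g(c(t))-\rho\big)dt
=\sum_{\mu'\ne0}\hat w\big(S(\mu'\cdot\alpha-\lambda)\big)\,g_{\mu'}(c).
\]
The term $\mu'=\mu$ equals $g_\mu$. Since $S\eta=M^\eps$ and $\hat w$ decays rapidly, the terms with $|\mu'\cdot\alpha-\lambda|>\eta$ have total norm $O(M^{-J})$ for every $J$. By \eqref{eq:dio}, each remaining $\mu'\ne\mu$ satisfies $|\mu'-\mu|\ge\kappa\eta^{-1/\tau'}$. As $\eta^{-1/\tau'}/M\to\infty$, it also satisfies $|\mu'|\ge\kappa\eta^{-1/\tau'}$. By \eqref{eq:count}, these terms have total squared norm $O(\eta^{r/\tau'})=o(M^{-r})$. Thus $\|Y-g_\mu\|=o(M^{-r/2})$, and Proposition~\ref{prop:low} gives
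\[
\int_U|Y|\,dc\ge\kappa M^{-r/2}
\]
for large $M$.

On the other hand, integration by parts and \eqref{eq:contra} show that on $U$,
\[
|Y|\le C\big(|\lambda|+S^{-1}\big)S^\beta\le M^{-\tau+\beta(\tau+3\eps)+o(1)} .
\]
Therefore $\beta(\tau+3\eps)\ge\tau-r/2=\gamma\tau$. This is false for small $\eps$, which proves the claim.

By Lemmas~\ref{lem:dio}(b) and~\ref{lem:nd}(a), a suitable $c^*$ exists. This proves (b). If $\tau=r-1$, then every nondegenerate point in the open unit ball is suitable. By Lemma~\ref{lem:nd}, the corresponding open sets $G\circ W$ cover almost all of $G\circ L$ in that ball, and countably many of them suffice. This proves (c).
\end{IEEEproof}

In mean square, the lower bound holds at every large horizon and needs no arithmetic assumption. Call $\alpha$ \emph{badly approximable} if \eqref{eq:dio} holds with $\tau'=r-1$.

\begin{theorem}\label{thm:ms}
Suppose that the eigenvalues of $A$ are simple and lie on the imaginary axis, and that $r\ge3$. Then for all large $T$,
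\[
\Big(\int_{|p|\le1}|N(T)-\rho T|^2dp\Big)^{1/2}\ge\kappa\,T^{(r-2)/(2r-2)} .
\]
If $\alpha$ is badly approximable, the reverse inequality holds with another constant.
\end{theorem}

\begin{IEEEproof}
Here $m=Q$ and $p\mapsto c$ is an isomorphism. By scale invariance and \eqref{eq:NQ}, it suffices to estimate
\begin{equation}\label{eq:var}
\|D(T)\|^2=\sum_{\mu\ne0}\|g_\mu\|^2\,\frac{4\sin^2(T\mu\cdot\alpha/2)}{(\mu\cdot\alpha)^2}.
\end{equation}
Suppose that $\|D(T)\|^2=o(T^{2-r/(r-1)})$ along a sequence $T\to\infty$. Dirichlet's theorem gives nonzero $\mu\in2\Z^r$ with $|\mu|\le CT^{1/(r-1)}$ and $|\mu\cdot\alpha|\le1/T$. Then $|\mu|\to\infty$ and $\mu\cdot\alpha=O(|\mu|^{1-r})=o(|\mu|^{-r/2})$. Along a subsequence, $\mu/|\mu|$ converges to a vector in $\alpha^\perp$. Lemma~\ref{lem:nd}(a) and Proposition~\ref{prop:low} now give $\|g_\mu\|\ge\kappa|\mu|^{-r/2}$. The corresponding term of \eqref{eq:var} is at least $\kappa T^{2-r/(r-1)}$, a contradiction.

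If $\alpha$ is badly approximable, then $0<|\mu\cdot\alpha|\le\eta$ forces $|\mu|\ge\kappa\eta^{-1/(r-1)}$. By \eqref{eq:count}, the sum of $\|g_\mu\|^2$ over these $\mu$ is $O(\eta^{r/(r-1)})$. Since $r/(r-1)<2$, summation over dyadic $\eta\ge1/T$ bounds \eqref{eq:var} by $CT^{2-r/(r-1)}$.
\end{IEEEproof}

\subsection{Tightness of the mean motion bound}
For a.e.\ $c$, the function $z$ has no real zeros, and its mean motion $\Omega=\lim_{t\to\infty}\arg z(t)/t$ exists \cite{JT}. Put
\[
s_j(\phi):=|c_j|\sqrt{\cos^2\phi+\omega_j^2\sin^2\phi},\qquad j=1,\dots,k .
\]

\begin{theorem}\label{thm:tight}
Let $(A,b)$ be controllable.
\begin{enumerate}[(a)]
\item For a.e.\ $p$ for which \eqref{eq:UT} fails, $\rho>|\Omega|/\pi$.
\item Suppose that $\omega_1,\dots,\omega_k$ are rationally independent. Then \eqref{eq:UT} holds if and only if either $|c_0|>\sum_{j\ge1}|c_j|$, or there is a $j\ge1$ with
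\begin{equation}\label{eq:dom}
s_j(\phi)>|c_0\cos\phi|+\sum_{l\ge1,\ l\ne j}s_l(\phi)\qquad\text{for all }\phi .
\end{equation}
In these two cases $N(T)=\Omega T/\pi+O(1)$, with $\Omega=0$ and $\Omega=\omega_j$, respectively. Consequently, for a.e.\ $p$, the mean motion bound is tight exactly in these two cases.
\end{enumerate}
\end{theorem}

In particular, let the frequencies be independent, and suppose that each amplitude is smaller than the sum of the others. This is the range in which the BWW weights are nontrivial, and in it the bound is almost never tight.

\begin{IEEEproof}
(a) We may assume that $r\ge2$, that $z$ has no real zeros, and that $Q$ has only simple ones. At a zero of $Q$, the curve $z$ crosses the imaginary axis with angular velocity $-\dot Q/\imag z$. Let $N_+(T)$ and $N_-(T)$ count the counterclockwise and clockwise crossings. Then
\[
N_Q=N_++N_-,\qquad\arg z(T)=\pi(N_+-N_-)+O(1).
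\]
So it suffices to show that both $N_+$ and $N_-$ have positive lower density.

The form $\sum\imag c_j$ does not vanish identically on $L$, since $k\ge2$. By Lemma~\ref{lem:nd}, for a.e.\ $c\in G\circ L$ the torus $G\circ c$ contains a nondegenerate point at which this form is nonzero. At that point $(F,F_1)$ is a submersion on the torus. Hence there are two nearby points of the torus with $F=0$, with opposite signs of $F_1$, and with the same sign of $\sum\imag c_j$. The trajectory $c(t)$ passes close to each of them with bounded gaps. These passages produce crossings in opposite directions.

(b) Now the phases $\theta_j=\arg c_j$ vary independently on $G\circ c$, and
\[
Z=c_0+\sum_{j=1}^k|c_j|(\cos\theta_j+\ii\omega_j\sin\theta_j).
\]
The $j$th summand runs counterclockwise around a centered ellipse $E_j$ with support function $s_j$. Since $s_l(\phi+\pi)=s_l(\phi)$, condition \eqref{eq:dom} says exactly that the sum of all the other terms always lies strictly inside $E_j$.

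If \eqref{eq:dom} holds, then shrinking the other terms to zero deforms $Z$ into the $j$th summand without creating zeros. So \eqref{eq:UT} holds, and the proof of Lemma~\ref{lem:red} gives $N(T)=\omega_jT/\pi+O(1)$. Taking $\phi=0$ shows that $|c_j|$ exceeds the sum of the other amplitudes, so $\Omega=\omega_j$. If instead $|c_0|>\sum_{j\ge1}|c_j|$, then $Q$ is bounded away from zero, $N$ is bounded, and $\Omega=0$.

Conversely, assume \eqref{eq:UT}. The winding number of $Z$ in $\theta_j$ does not depend on the other phases. If it is nonzero for some $j$, then the sum of the other terms always lies strictly inside $E_j$, which is \eqref{eq:dom}. If all the winding numbers vanish, then $N_Q$ is bounded. A zero of $F$ on the torus would have $F_1\ne0$, and would therefore produce infinitely many zeros of $Q$. So $F$ has no zero on the torus, that is, $|c_0|>\sum_{j\ge1}|c_j|$.
\end{IEEEproof}

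\section{An Application}\label{sec:app}
Consider $k$ unit masses joined by unit springs between two walls, with a bounded force acting on the first mass:
\[
\ddot\xi_1=-2\xi_1+\xi_2+u,\qquad\ddot\xi_j=\xi_{j-1}-2\xi_j+\xi_{j+1}\quad(2\le j\le k),\qquad\xi_{k+1}=0 .
\]
This has the form \eqref{eq:sys} with an integer matrix $A$. The eigenvalues are simple and equal to $\pm\ii\omega_j$, where $\omega_j=2\sin\frac{j\pi}{2k+2}$. Every normal mode moves the first mass, so the system is controllable.

For $k=3$, the frequencies are $\sqrt{2-\sqrt2}$, $\sqrt2$, and $\sqrt{2+\sqrt2}$. They are integer polynomials of degrees $3,2,1$ in the quartic irrational $2\cos(\pi/8)$, so $r=3$. Take amplitudes $(|c_1|,|c_2|,|c_3|)$ near $(3,1,1)$. The first exceeds the sum of the others, so $\Omega=\omega_1$ and $\arg z(t)-\Omega t$ is bounded. However, \eqref{eq:dom} fails for $j=2,3$ at $\phi=0$. It also fails for $j=1$ at $\phi=\pi/2$, because $3\omega_1\approx2.30$ is smaller than $\omega_2+\omega_3\approx3.26$. Hence a.e.\ such extremal has $\rho>\Omega/\pi$ and $e(p)=1/4$. The switching count can therefore fluctuate by a power of $T$ even when the mean motion has a bounded remainder.

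For $k=5$, the frequencies are
\[
\tfrac12(\sqrt6-\sqrt2),\quad1,\quad\sqrt2,\quad\sqrt3,\quad\tfrac12(\sqrt6+\sqrt2).
\]
They satisfy the resonance $\omega_5=\omega_1+\omega_3$ and span the field $\mathbb Q(\sqrt2,\sqrt3)$, so $r=4$. Almost every extremal violating \eqref{eq:UT} has $e(p)=1/3$, whereas five independent algebraic frequencies would give $3/8$. The field norm of $\mu\cdot\alpha\neq0$ is bounded away from zero, and the three other conjugates are $O(|\mu|)$. So $\alpha$ is badly approximable, and by Theorem~\ref{thm:ms} the root mean square remainder has exact order $T^{1/3}$.

\section{Discussion}
The real parts and multiplicities of the eigenvalues select the dominant modes, as in \cite{DOM2}. We showed that the accuracy of the resulting linear law for $N(T)$ is governed by two further ingredients. The first is geometric: whether the orbit closure of the dominant part contains a double zero. The second is arithmetic: the rank and Diophantine exponent of the frequencies. For algebraic systems, the rank is the only arithmetic information needed.

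Theorem~\ref{thm:main}(b),(c) concern a.e.\ fixed adjoint vector, and we do not determine the worst case over all $p$ at a given horizon. For $r=2$ and $\tau=1$ the exponent is zero, and we do not identify the finer order of growth. For $\tau>r-1$ we find only the essential supremum of $e(p)$. The proof suggests that its value at a given $p$ then depends on the directions of the good integer approximations to $\alpha^\perp$. It would be interesting to describe this dependence.

\section*{Appendix: proof of Proposition~\ref{prop:up}}
Write $c_j=a_je^{\ii\theta_j}$ for $j\ge1$. For $q\in\Z^k\setminus\{0\}$, let
\[
\ell_q(c_0,a):=\int\log|F|\;e^{-\ii q\cdot\theta}d\theta,\qquad F=c_0+\sum_ja_j\cos\theta_j .
\]
This function is unchanged when $c_0$ and $a$ are multiplied by a common positive number. For $s\ge0$, define $a^s$ by $a_j^s:=a_j\sqrt{1+s^2\omega_j^2}$. Let $\|\cdot\|_a$ denote the $L^2$ norm with respect to $\prod a_jda_j$ on a fixed cube $[0,a_*]^k$. The constants below may depend on $a_*$, but not on $c_0\in\R$.

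\emph{Step 1: Bessel integrals.} We claim that
\begin{align}
\|\ell_q(c_0,a^s)\|_a&\le C|q|^{-(k+1)/2}&&(s\ge0),\label{eq:l0}\\
\|\ell_q(c_0,a^s)-\ell_q(c_0,a)\|_a&\le Cs^2|q|^{-(k-1)/2}&&(0\le s\le1).\label{eq:l1}
\end{align}
Define $\ell_q^\eps$ by replacing $\log|F|$ with $\frac12\log(\eps^2+F^2)$. The identities
\[
\tfrac12\log(1+F^2/\eps^2)=\int_0^\infty(1-\cos RF)\,e^{-\eps R}\frac{dR}R,\qquad
e^{\ii x\cos\theta}=\sum_{l\in\Z}\ii^lJ_l(x)e^{\ii l\theta}
\]
give
\begin{equation}\label{eq:bww}
\ell_q^\eps(c_0,a)=-\int_0^\infty\cos\Big(c_0R+\frac\pi2\sum_jq_j\Big)\,e^{-\eps R}\prod_{j=1}^kJ_{q_j}(a_jR)\,\frac{dR}R .
\end{equation}
Since $2J_l'=J_{l-1}-J_{l+1}$, each derivative $\partial\ell_q^\eps/\partial a_j$ is a combination of two similar integrals, with $q_j$ shifted by $\pm1$ and without the factor $1/R$. The bound $|J_l(x)|\le|x/2|^{|l|}/|l|!$ shows that, in all these integrals, the range $R\le1$ contributes $O(|q|^{-J})$ for every $J$.

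For $R\ge1$ we use Weber's integral \cite[Sec.~13.31]{Watson}:
\[
\int_0^\infty J_l(aR)J_l(aR')e^{-a^2/2}a\,da=e^{-(R-R')^2/2}K_l(RR'),\qquad
K_l(x):=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos\phi)}e^{\ii l\phi}d\phi .
\]
For $x\ge1$, the $J$th derivative of $e^{-x(1-\cos\phi)}$ in $\phi$ has $L^1$ norm $O(x^{(J-1)/2})$. Integration by parts gives $|K_l(x)|\le C_Jx^{-1/2}(1+|l|/\sqrt x)^{-J}$. Taking $J=k+2$, we get
\[
\prod_j|K_{q_j}(x)|\le Cx\,(\sqrt x+|q|)^{-k-2}\qquad(q\in\Z^k,\ x\ge1).
\]
The Gaussian weight is bounded below on the cube. So if $|f(R)|\le R^{-i}$ with $i\in\{0,1\}$, then
\begin{align*}
\Big\|\int_1^\infty f(R)e^{-\eps R}\prod_jJ_{q_j}(a_jR)\,dR\Big\|_a^2
&\le C\int_1^\infty\!\!\int_1^\infty\frac{e^{-(R-R')^2/2}\,dR\,dR'}{(\min(R,R')+|q|)^{k+2i}}\\
&\le C(1+|q|)^{1-k-2i},
\end{align*}
where we used $k\ge2$. Hence, uniformly in $\eps$ and $c_0$,
\[
\|\ell_q^\eps\|_a\le C|q|^{-(k+1)/2},\qquad\|\nabla_a\ell_q^\eps\|_a\le C|q|^{-(k-1)/2}.
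\]

As $\eps\to0$, we have $\ell_q^\eps\to\ell_q$ pointwise, so Fatou's lemma gives \eqref{eq:l0} for $s=0$. The general case follows by scale invariance on a larger cube, since $a\mapsto a^s/(1+s)$ is a diagonal map with entries bounded above and below. To get \eqref{eq:l1}, integrate the gradient bound along the path $s'\mapsto a^{s'}$, $0\le s'\le s$, whose speed is $O(s')$, and let $\eps\to0$.

\emph{Step 2: from logarithms to zeros.} Assume that $c_0+\sum\pm a_j\ne0$ for all choices of signs, which excludes a null set. Then $\{F=0\}$ is a smooth, possibly empty, hypersurface in the $\theta$-torus. Note that $F_1=\omega\cdot\nabla_\theta F$. Apply the area formula to the map $(t,\theta)\mapsto\theta-t\omega$ on $\R\times\{F=0\}$. It shows that the $q$th Fourier coefficient of $g$ in $\theta$ is $\hat\chi(q\cdot\omega)\Gamma_q$, where
\[
\Gamma_q:=\int\delta(F)|F_1|\,e^{-\ii q\cdot\theta}d\theta .
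\]
Let $H(v):=(1+v)\log|1+v|+(1-v)\log|1-v|$. Then $0\le H(v)\le C\log(1+v^2)$, and integration by parts gives
\[
\int_\eps^\infty\log|1-s^2v^2|\frac{ds}{s^2}=\frac{H(\eps v)}\eps,\qquad
\int_\R H(1/x)\,dx=\int_\R\log\Big|\frac{1+v}{1-v}\Big|\frac{dv}v=\pi^2 .
\]
It follows that $\eps^{-1}H(\eps F_1/F)\to\pi^2\delta(F)|F_1|$ weakly as $\eps\to0$. Indeed, away from $\{F=0\}$ this function is $O(\eps)$. Near $\{F=0\}$, use $F$ as a coordinate, substitute $F=\eps x$, and apply dominated convergence.

Now
\[
F\pm sF_1=c_0+\sum_ja_j^s\cos\big(\theta_j\pm\arctan(s\omega_j)\big).
\]
So the $q$th coefficient of $\log|F\pm sF_1|$ is $e^{\pm\ii\phi_q(s)}\ell_q(c_0,a^s)$, where $\phi_q(s):=\sum_jq_j\arctan(s\omega_j)$. These logarithms have $L^1$ norm $O(\log(2+s))$ in $\theta$, so Fubini's theorem applies and gives
\begin{equation}\label{eq:Gamma}
\Gamma_q=\frac2{\pi^2}\lim_{\eps\to0}\int_\eps^\infty\big[\cos\phi_q(s)\;\ell_q(c_0,a^s)-\ell_q(c_0,a)\big]\frac{ds}{s^2}.
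\end{equation}

\emph{Step 3: the estimate.} Because of the factor $\hat\chi(q\cdot\omega)$, only indices with $|q\cdot\omega|\le1$ matter. Split \eqref{eq:Gamma} at $s_0=|q|^{-1/2}$. By \eqref{eq:l0}, the range $s\ge s_0$ has norm at most $Cs_0^{-1}|q|^{-(k+1)/2}$. For $s\le s_0$,
\[
|\phi_q(s)|\le s|q\cdot\omega|+C|q|s^3\le Cs .
\]
By \eqref{eq:l0} and \eqref{eq:l1}, the bracket then has norm at most $Cs^2|q|^{-(k-1)/2}$, so this range contributes at most $Cs_0|q|^{-(k-1)/2}$. Therefore
\[
\|\Gamma_q\|_a\le C|q|^{-k/2}\qquad(q\neq0,\ |q\cdot\omega|\le1).
\]

\emph{Step 4: resonances.} The function $g_\mu$ is the sum of those Fourier modes of $g$ in $\theta$ for which $\sum_jq_jh_j=\mu$. For these modes $q\cdot\omega=\mu\cdot\alpha$, so $g_\mu=0$ a.e.\ if $|\mu\cdot\alpha|>1$. Such indices $q$ form a coset of a fixed lattice of rank $k-r$, and they satisfy $|q|\ge\kappa|\mu|$. Integrating over $c_0$, if it is present, and using Parseval's identity, we conclude that for $\mu\ne0$,
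\[
\|g_\mu\|^2\le C\sum_{q:\ \sum_jq_jh_j=\mu}|q|^{-k}\le C|\mu|^{-r}.
\]
This proves Proposition~\ref{prop:up}.

\begin{thebibliography}{99}
\bibitem{AF} M. Athans and P. L. Falb, \emph{Optimal Control: An Introduction to the Theory and Its Applications}. McGraw-Hill, 1966.
\bibitem{Weyl} H. Weyl, ``Mean motion,'' \emph{Amer. J. Math.}, vol. 60, pp. 889--896, 1938.
\bibitem{DOM1} O. Dalin, A. Ovseevich, and M. Margaliot, ``An application of the mean motion problem to time-optimal control,'' \emph{IEEE Control Systems Letters}, vol. 10, pp. 307--312, 2026. Preprint: arXiv:2502.13523.
\bibitem{DOM2} O. Dalin, A. Ovseevich, and M. Margaliot, ``On the asymptotic switching density in time-optimal control of linear systems,'' arXiv:2609.07431, 2026.
\bibitem{JT} B. Jessen and H. Tornehave, ``Mean motions and zeros of almost periodic functions,'' \emph{Acta Math.}, vol. 77, pp. 137--279, 1945.
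\bibitem{Kac} M. Kac, ``On the distribution of values of trigonometric sums with linearly independent frequencies,'' \emph{Amer. J. Math.}, vol. 65, pp. 609--615, 1943.
\bibitem{DF} D. Dolgopyat and B. Fayad, ``Deviations of ergodic sums for toral translations I. Convex bodies,'' \emph{Geom. Funct. Anal.}, vol. 24, pp. 85--115, 2014.
\bibitem{LR} R. Lachi\`eze-Rey, ``Diophantine Gaussian excursions and random walks,'' arXiv:2104.07290, 2021.
\bibitem{ABF} E. Assaf, J. Buckley, and N. Feldheim, ``An asymptotic formula for the variance of the number of zeroes of a stationary Gaussian process,'' arXiv:2101.04052, 2021.
\bibitem{Schmidt} W. M. Schmidt, ``Simultaneous approximation to algebraic numbers by rationals,'' \emph{Acta Math.}, vol. 125, pp. 189--201, 1970.
\bibitem{Cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.
\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
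\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press, 1944.
\end{thebibliography}

\end{document}
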